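# WHAT THE SECOND PENALTY BUYS AND COSTS: THE ELASTIC NET IN SPARSE NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

This paper studies how much the elastic net can improve on the lasso, and how much is lost by having to tune it. The setting is the estimation of $p$ means in Gaussian noise of known variance, when at most a fraction $\varepsilon$ of the means is nonzero. We show that the largest reduction in oracle risk has exact order $\varepsilon^{4/3}\log^{-7/6}(e/\varepsilon)$. For $\varepsilon=p^{-\beta}$ with $0\le\beta<3/4$, the minimax regret from choosing the two regularization parameters is $p^{-1/2-2\beta/3+o(1)}$. For $\beta\ge 3/4$, it is at most $1/p$ times a power of $\log p$. A smoothed version of Stein's unbiased risk estimate attains these rates without knowledge of $\varepsilon$. Over distributions with a bounded fourth moment, the minimax regret has exact order $p^{-1/2}$. In the worst case, therefore, no tuning method makes the elastic net approach its oracle as quickly as ridge and the lasso can approach theirs.

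## 1. INTRODUCTION

A researcher who adds a second penalty to a shrinkage estimator lowers its oracle risk, but must then choose one more parameter from the data. Abadie and Kasy (2019) show that, with many means to estimate, a single regularization parameter can be chosen at a vanishing cost. Vives-i-Bastida (2023; hereafter V23) gives corresponding consistency results for estimators with several parameters, including the elastic net of Zou and Hastie (2005).

Consistency does not say whether the second parameter is worth having. The numerical work in V23 suggests two answers. The elastic net has little advantage over the lasso when the means are very sparse, and it approaches its oracle more slowly than ridge or the lasso does. V23 gives no rate for either effect, and leaves open whether a better tuning method would remove the second.

### 1.1. Contribution

We quantify both effects. First, we find the exact order of the largest oracle gain of the elastic net over the lasso at each sparsity level. Second, we prove a lower bound on the regret of every tuning rule. Third, we give a rule that matches the exponent of this bound. Up to subpolynomial factors, the tuning cost is the geometric mean of $1/p$ and the largest gain, as long as that gain exceeds $1/p$ by a power of $p$. Both quantities fall to about $1/p$ when there are $p^{1/4}$ nonzero means.

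### 1.2. Setup

We use the many-means model of V23 with Gaussian noise of known variance. The nonzero means may have any distribution with a finite second moment. Our lower bound concerns procedures that report an elastic net estimate. It does not restrict estimators outside that family.

### 1.3. Theoretical Results and Earlier Work

The closest result on the gain is due to Guo, Weng, and Maleki (2022). For sparse signals of size $M\to\infty$ with $M^2=o(\log(1/\varepsilon))$, they show that an elastic net with threshold $2M$ improves on soft thresholding in the second-order term of the worst-case risk. That term has size $\varepsilon^{2-o(1)}$. Our examples use their choice of threshold. We show that stronger signals raise the gain to about $\varepsilon^{4/3}$, and that no distribution gives more.

For tuning, Donoho and Johnstone (1995) bound the cost of selecting a threshold with Stein's unbiased risk estimate (*Sure*) by $p^{-1/2}$ times logarithmic factors. Bellec and Zhang (2021) construct two nonlinear estimators between which *Sure* chooses at a cost of order $p^{-1/2}$. Our lower bound concerns the elastic net itself and covers all tuning rules. It uses the principle that separated risk minimizers force slow rates (Lee, Bartlett, and Williamson, 1998; Mendelson, 2008). To apply that principle, we construct such minimizers and account for the reuse of the tuning sample in estimation.

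The upper bound uses a quantitative form of the quasi-convexity of the lasso risk (Mousavi, Maleki, and Baraniuk, 2018). It also uses Fourier smoothing of Gaussian mixtures, as in Zhang (1997) and the nearly unbiased criteria of Chen et al. (2025). The main new ingredient is an inequality, Lemma 1, that limits how much any one mean can benefit from the ridge penalty.

### 1.4. Overview

Section 2 defines gain and regret. Section 3 states the theorems, Section 4 compares the three estimators, and Section 5 concludes. Proofs are in the Appendix.

## 2. SETUP

We observe $X_i=\mu_i+Z_i$ for $i=1,\dots,p$. The $Z_i$ are independent $N(0,1)$ variables. Unless the means are said to be fixed, they are drawn independently from a distribution $\pi$, and independently of the noise. For $0<\varepsilon\le1$, let

$$
Q_\varepsilon=\{\pi:\ \mathbb E_\pi\mu^2<\infty,\ \pi(\mu\ne0)\le\varepsilon\},\qquad \ell_\varepsilon=\log(e/\varepsilon).
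$$

The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### 2.1. The Elastic Net

Let $\eta_t(x)=\operatorname{sgn}(x)(|x|-t)_+$. The elastic net is

$$
m(x)=\operatorname*{argmin}_{u}\{(x-u)^2+2\lambda_1|u|+\lambda_2u^2\}=a\,\eta_t(x),
$$

where $a=1/(1+\lambda_2)\in[0,1]$ and $t=\lambda_1\in[0,\infty]$. The lasso has $a=1$, and ridge has $t=0$. We identify $m$ with $(a,t)$.

### 2.2. Measuring Risk

The compound loss and integrated risk are

$$
L_p(m)=\frac1p\sum_{i=1}^p(m(X_i)-\mu_i)^2,\qquad \bar r_\pi(m)=\mathbb E_\pi(m(X)-\mu)^2 .
$$

The largest gain from the second penalty is

$$
\Gamma(\varepsilon)=\sup_{\pi\in Q_\varepsilon}\Big\{\min_t\bar r_\pi(1,t)-\min_{a,t}\bar r_\pi(a,t)\Big\}.
$$

### 2.3. Measuring Regret

A tuning rule is a measurable, possibly randomized, choice $\hat m=(\hat a,\hat t)$ based on $X_1,\dots,X_p$. For a class $Q$, define

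$$
\begin{aligned}
\mathcal R^{\rm loss}_p(Q)&=\inf_{\hat m}\sup_{\pi\in Q}\mathbb E_\pi\Big[L_p(\hat m)-\min_{a,t}L_p(a,t)\Big],\\
\mathcal R^{\rm risk}_p(Q)&=\inf_{\hat m}\sup_{\pi\in Q}\Big\{\mathbb E_\pi L_p(\hat m)-\min_{a,t}\bar r_\pi(a,t)\Big\}.
\end{aligned}
$$

These correspond to Theorems 2 and 3 of V23, respectively. We have $\mathcal R_p^{\rm risk}\le\mathcal R_p^{\rm loss}$. We bound the smaller quantity from below and the larger one from above.

## 3. THEORETICAL RESULTS

### 3.1. The Gain From the Second Penalty

**THEOREM 1** (Largest oracle gain). *For all $0<\varepsilon\le1$,*

$$
c\,\varepsilon^{4/3}\ell_\varepsilon^{-7/6}\le\Gamma(\varepsilon)\le C\,\varepsilon^{4/3}\ell_\varepsilon^{-7/6}.
$$

*The lower bound is attained by a distribution with one nonzero atom. It also holds for the gain over the better of the oracle lasso and oracle ridge.*

To see where the exponent comes from, raise $t$ and $a$ together so that the risk at $\mu=0$ stays fixed. This moves an elastic net toward a lasso. For large $t$, only means below roughly $t/2$ are hurt by the move. Ignoring powers of $t$, their total influence is at most $\varepsilon e^{-t^2/8}$. For the ridge penalty to be active, this influence must balance the noise term $e^{-t^2/2}$. The balance occurs when both are about $\varepsilon^{4/3}$.

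### 3.2. A Lower Bound for Every Tuning Rule

**THEOREM 2** (Unavoidable regret). *There is a universal constant $C_0$ such that, with $\sigma_\varepsilon=\varepsilon^{2/3}\exp(-C_0\sqrt{\ell_\varepsilon})$,*

$$
\mathcal R_p^{\rm risk}(Q_\varepsilon)\ge\frac{\sigma_\varepsilon}{\sqrt p}\qquad\text{for all }0<\varepsilon\le1\text{ and }p\ge\sigma_\varepsilon^{-2}.
$$

The proof uses a spike at zero and two further atoms. Each atom favors its own threshold, and their weights can be set so that two separated elastic nets are both optimal. A perturbation too small to detect then decides which is better.

### 3.3. Data-Driven Tuning

Let $\phi$ be the standard normal density, and set

$$
T=4\sqrt{\log p},\qquad K(u)=2\phi(0)\,\phi(T^2u)\,\frac{\sin(2T^3u)}{u}.
$$

Writing $m'(x)=a\mathbb 1(|x|>t)$, we smooth the degrees-of-freedom term of *Sure*:

$$
\hat r_p(m)=\frac1p\sum_{i=1}^p\big[(X_i-m(X_i))^2+2(m'*K)(X_i)\big]-1 .
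$$

**THEOREM 3** (Adaptive upper bound). *Let $p\ge3$, and let $\hat m$ minimize $\hat r_p$ over $[0,1]\times[0,T]$. For every fixed vector of means with at most $\varepsilon p$ nonzero entries,*

$$
\mathbb E\Big[L_p(\hat m)-\min_{a,t}L_p(a,t)\Big]\le C(\log p)^C\left(\frac{\varepsilon^{2/3}}{\sqrt p}+\frac1p\right).
$$

*The same bound holds under every $\pi\in Q_\varepsilon$.*

## 4. COMPARING RIDGE, LASSO, AND ELASTIC NET

Theorems 2 and 3 immediately give the following result.

**COROLLARY 1** (Regret and sparsity). *Let $\varepsilon=p^{-\beta}$. If $0\le\beta<3/4$, both minimax regrets over $Q_\varepsilon$ equal $p^{-1/2-2\beta/3+o(1)}$. If $\beta\ge3/4$, both are at most $C(\log p)^C/p$.*

For $\beta<3/4$, the largest gain is $p^{-4\beta/3+o(1)}$, which exceeds the regret. Under the distribution in Theorem 1, the rule of Theorem 3 therefore beats both the oracle lasso and oracle ridge for large $p$. For $\beta\ge3/4$, the oracle gain over the lasso is $o(1/p)$, uniformly over $Q_\varepsilon$.

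The value $3/4$ is familiar from sparse signal detection. Below it, thresholding at twice the signal size is more effective than looking at the largest observation (Donoho and Jin, 2004). The same threshold drives our examples.

Under a fourth-moment bound, as imposed in V23, the order is exact.

**COROLLARY 2** (Best uniform rate). *Fix $v_0>0$, and let $Q=\{\pi:\mathbb E_\pi\mu^4\le v_0\}$. As $p\to\infty$, both minimax regrets over $Q$ have exact order $p^{-1/2}$, with constants depending on $v_0$. Ordinary Sure attains this order.*

Neither one-parameter estimator is subject to this limit. For $p\ge3$, the positive-part James–Stein estimator is a data-tuned ridge whose risk is within $2/p$ of oracle ridge (see Johnstone, 2019, Ch. 2). For the lasso, the proof of Theorem 3 with $a=1$ gives regret at most $C(\log p)^C/p$ at every sparsity level. The slower convergence suggested by the simulations in V23 is thus unavoidable in the worst case.

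## 5. CONCLUSION

In sparse Gaussian means problems, adding a ridge penalty to the lasso buys at most about $\varepsilon^{4/3}$ in risk. When $\varepsilon$ is polynomially larger than $p^{-3/4}$, tuning the enlarged family costs about $\varepsilon^{2/3}/\sqrt p$ in the worst case.

These are statements about orders of magnitude, and our constants are not suitable for calibrating a particular sample. We have not determined the subpolynomial factor in Corollary 1 or proved a matching lower bound for $\beta\ge3/4$. Correlated designs and the cubic net of V23 are also left for future work.

## APPENDIX

### A.1. Notation and Gaussian Facts

Let $\Psi_j(x)=\int_0^\infty v^j\phi(x+v)\,dv$. Integration by parts gives, for $j\ge1$,

$$
\Psi_j'=-j\Psi_{j-1},\qquad \Psi_1=\phi-x\Psi_0,\qquad \Psi_{j+1}=j\Psi_{j-1}-x\Psi_j. \tag{1}
$$

The ratio $\Psi_{j+1}/\Psi_j$ decreases in $x$, because it is the mean of a density proportional to $v^je^{-xv-v^2/2}$. Together with (1), this gives

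$$
\frac{\Psi_j}{\Psi_{j-1}}\le\frac jx\quad(x>0),\qquad
\max\Big\{\frac{\phi}{\Psi_0},\frac{\Psi_0}{\Psi_1},\frac{\Psi_1}{\Psi_2}\Big\}\le x_++2. \tag{2}
$$

Also, $\Psi_j(x)\asymp(1+x)^{-j-1}\phi(x)$ for $x\ge0$, and $\Psi_j(x)\sim j!\,x^{-j-1}\phi(x)$ as $x\to\infty$.

Let $s_t(x)=\operatorname{sgn}(x)\mathbb 1(|x|>t)$. For $m=a\eta_t$ and $X\sim N(\mu,1)$, define

$$
\begin{gathered}
S_\mu=\mathbb Es_t^2,\qquad A_\mu=\mathbb E\eta_t^2,\qquad B_\mu=\mu\,\mathbb E\eta_t,\\
W_\mu=\mathbb E[(\mu-m)\eta_t],\qquad V_\mu=\mathbb E[(\mu-m)s_t],\qquad U_\mu=W_\mu-\kappa_tV_\mu ,
\end{gathered}
$$

where $\kappa_t=\Psi_2(t)/\Psi_1(t)\le\min(2,2/t)$. These quantities are even in $\mu$, and $\kappa_t$ is chosen so that $U_0=0$.

A symbol without a subscript denotes the integral against $\pi$. The subscript $*$ denotes the integral over $\{\mu\ne0\}$. Since $\eta_t^2$ increases with $|x|$, we have $A\ge A_0=2\Psi_2(t)$. The improvement over the zero estimator is

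$$
H(a,t)=\mathbb E\mu^2-\bar r_\pi(a,t)=2aB-a^2A,
$$

and $\partial_a\bar r_\pi=-2W$, $\partial_t\bar r_\pi=2aV$. Finally, write

$$
\Delta(m)=\bar r_\pi(m)-\min_{a,t}\bar r_\pi(a,t),\qquad \|v\|^2=\mathbb E_\pi v(X)^2,
$$

and let $P_p$ and $P$ denote sample and population averages.

### A.2. Lemma 1

**LEMMA 1.** *Let $k(t)=(1+t)^{-1}e^{-t^2/8}$ and*

$$
Y_\mu=S_\mu+(1-a)A_\mu+|W_\mu|+\frac{|V_\mu|}{1+t}.
$$

*For all $\mu\in\mathbb R$, $a\in[0,1]$, and $0\le t<\infty$,*

$$
(1+t)^2U_\mu\ge cY_\mu-Ck(t).
$$

*Consequently, since $U_0=0$, every $\pi\in Q_\varepsilon$ satisfies*

$$
(1+t)^2U\ge cY_*-C\varepsilon k(t). \tag{3}
$$

**Proof.** Take $\mu\ge0$. The event $X<-t$ contributes $O((1+\mu)\phi(t+\mu))=O(\phi(t))$ to each quantity. This is absorbed by the term $Ck(t)$, so we keep only the event $X>t$.

Evaluate $\phi$ and the $\Psi_j$ at $x=t-\mu$, and put $D=(1-a)\Psi_2+t\Psi_1$. Then $S_\mu=\Psi_0$ and $A_\mu=\Psi_2$. By (1),

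$$
W_\mu=\mu\Psi_1-a\Psi_2=D-\Psi_0,\qquad
V_\mu=\mu\Psi_0-a\Psi_1=(1-a)\Psi_1+t\Psi_0-\phi .
$$

*Case 1: $t\le40$.* Since $\Psi_1\le\Psi_2^{1/2}\le\Psi_2/4+1$, we have $|V_\mu|\le D/4+C$. Hence $U_\mu\ge D/2-C$ and $Y_\mu\le3D+C$.

*Case 2: $t>40$ and $x\le t/5$.* The last three ratios in (2) are at most $t/4$. Thus $\Psi_0\le D/4$ and $0\le V_\mu\le tD/4$. It follows that $U_\mu\ge D/4$ and $Y_\mu\le3D$.

*Case 3: $t>40$ and $t/5<x\le t$.* Here $\Psi_2\le10\Psi_1/t$ and $\Psi_0=x\Psi_1+\Psi_2$, so $Y_\mu\le Ct\Psi_1$. Write $x=t/2+u/t$. Then $\mu(t-2x)=-u+2u^2/t^2\ge-u$, and

$$
U_\mu\ge\mu\Psi_1-\Psi_2-\frac{2\mu}{t}(x\Psi_1+\Psi_2)\ge-\frac{(u+30)\Psi_1}{t}.
$$

Since $\Psi_1\le\phi(x)/x^2\le Ct^{-2}e^{-t^2/8-u/2}$, we obtain

$$
U_\mu-t^{-2}Y_\mu\ge-Ct^{-3}e^{-t^2/8}\sup_u\,(u+C)_+e^{-u/2}.
$$

The supremum is finite. □

### A.3. Proof of Theorem 1

**Upper bound.** Since $\Gamma\le1$, assume $\varepsilon\le1/2$. Let $(a,t)$ minimize $\bar r_\pi$. If $a\in\{0,1\}$ or $t=\infty$, the minimizer is a lasso and there is no gain.

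Otherwise, the first-order conditions give $W=0$ and $V\ge0$, so $U\le0$. By (3), $Y_*\le C\varepsilon k(t)$. The equation $W=0$ reads $\pi(\{0\})aA_0(t)=W_*$, and hence

$$
aA_0(t)\le C\varepsilon k(t). \tag{4}
$$

Define $\tau>t$ by $A_0(\tau)=a^2A_0(t)$, and let $a(u)=\{A_0(\tau)/A_0(u)\}^{1/2}$. The path $(a(u),u)$, for $t\le u\le\tau$, joins $(a,t)$ to the lasso $(1,\tau)$. The bounds on $\Psi_2$ give

$$
a(u)k(u)\le Ck(\tau)\Big(\frac{1+u}{1+\tau}\Big)^{1/2}e^{-(\tau^2-u^2)/8}. \tag{5}
$$

Multiplying (4) by $a$ and using (5) yields $A_0(\tau)\le C\varepsilon k(\tau)$. Equivalently,

$$
e^{-3\tau^2/8}\le C\varepsilon(1+\tau)^2. \tag{6}
$$

Along the path, $a'(u)=a(u)/\kappa_u$, so the derivative of the risk is $-2a(u)U/\kappa_u$. By (2) and (3), this is at most $C\varepsilon a(u)k(u)/(1+u)$. Integrating with (5), and then using (6),

$$
\bar r_\pi(1,\tau)-\bar r_\pi(a,t)\le\frac{C\varepsilon k(\tau)}{(1+\tau)^2}\le C\varepsilon^{4/3}(1+\tau)^{-7/3}.
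$$

Finally, (6) implies $\ell_\varepsilon\le C(1+\tau)^2$.

**Lower bound.** The classes $Q_\varepsilon$ are nested, so it suffices to treat small $\varepsilon$. Take $\pi=(1-\varepsilon)\delta_0+\varepsilon\delta_M$, and define

$$
b(t)=\varepsilon M\Psi_1(t-M)\ge B(t),\qquad q=b/A_0,\qquad G=b^2/A_0 .
$$

By (1),

$$
(\log b)'=-\frac{\Psi_0}{\Psi_1}(t-M)\le-(t-M),\qquad(\log A_0)'=-t-\frac{\Psi_3}{\Psi_2}(t).
$$

Monotonicity of $\Psi_0/\Psi_1$ and Cauchy–Schwarz give $(\log q)'\ge(\Psi_3/\Psi_2-\Psi_2/\Psi_1)(t)\ge0$. For large $M$ and $t\ge2M$, (2) gives

$$
(\log q)'\le2M,\qquad(\log G)'\le-(t-2M)+2/M. \tag{7}
$$

Since $q(2M)\asymp\varepsilon M^2e^{3M^2/2}$, we can choose $M$ so that $q(2M)=a_0:=e^{-16}/2$, with $M^2\asymp\ell_\varepsilon$. Then

$$
G_0:=G(2M)=a_0^2A_0(2M)\asymp\varepsilon^{4/3}M^{-1/3}.
$$

For a lasso, $H(1,t)\le2b-A_0\le G(t)$. The middle expression is positive only if $q(t)>1/2$. By (7), this requires $t-2M\ge8/M$. Integrating the second bound in (7) gives

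$$
\max_tH(1,t)\le G_0e^{-16/M^2}.
$$

For ridge, $H(a,0)\le B(0)^2=\varepsilon^2M^4=o(G_0)$.

At $t=2M$, we have $B=b(1-O(e^{-M^2}))$ and

$$
A-A_0\le2\varepsilon\Psi_2(M)\le4b/M^2\le2A_0/M^2 .
$$

Therefore $H(a_0,2M)\ge G_0(1-3/M^2)$ for large $M$. The gain over both the lasso and ridge is at least $G_0/M^2\asymp\varepsilon^{4/3}\ell_\varepsilon^{-7/6}$. □

### A.4. Proof of Theorem 2

For small $\varepsilon$, set

$$
M=\sqrt{\tfrac23\log(1/\varepsilon)},\qquad \sigma=e^{-(M+11)^2}.
$$

We prove that the regret is at least $\sigma/(10\sqrt p)$ whenever $\sigma\sqrt p\ge M^7$. Since $\sigma=\varepsilon^{2/3}e^{-22M-121}$ and the classes $Q_\varepsilon$ are nested, the theorem follows by taking $C_0$ large. Limits below are as $M\to\infty$.

**Step 1: Two optimal elastic nets.** Put $n(\mu)=\{2\phi(0)\mu\}^{1/2}e^{\mu^2/2}$. As $\mu\to\infty$, uniformly in $t\ge0$,

$$
\frac{B_\mu(t)}{n(\mu)\sqrt{A_0(t)}}=e^{-(t-2\mu)^2/4}+o(1). \tag{8}
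$$

To verify this, write $B_\mu=\mu\{\Psi_1(t-\mu)-\Psi_1(t+\mu)\}$ and use

$$
-(t-\mu)^2/2+t^2/4=\mu^2/2-(t-2\mu)^2/4 .
$$

The asymptotics in Section A.1 give (8) for $|t-2\mu|\le\sqrt\mu$. They bound its left side by $Ce^{-(t-2\mu)^2/4}$ for $t\ge3\mu/2$, and by $C\mu^Ce^{-\mu^2/16}$ for $t\le3\mu/2$.

Let $M_1=M$, $M_2=M+4$, and $\omega_j=\sigma/n(M_j)$. For $|\theta|\le1/2$, let $\pi_\theta$ put mass $(1+\theta)\omega_1$ at $M_1$, mass $(1-\theta)\omega_2$ at $M_2$, and the rest at zero. Its nonzero mass is at most $3\sigma e^{-M^2/2}\le\varepsilon$. By (8), $B/\sqrt{A_0}=\sigma f_\theta(t)$, where

$$
f_\theta(t)=(1+\theta)e^{-(t-2M)^2/4}+(1-\theta)e^{-(t-2M-8)^2/4}+o(1)
$$

uniformly in $t$ and $\theta$.

Since $A\ge A_0$, we always have $H\le\sigma^2f_\theta^2$. At $t=2M_j$, take $a=B/A_0=o(1)$. There $A\le A_0+B=(1+a)A_0$, so this upper bound is attained up to a factor $1-o(1)$.

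Let $H^-(\theta)$ and $H^+(\theta)$ be the maxima of $H$ over $t\le2M+4$ and $t\ge2M+4$, respectively. Because $1.5e^{-4}<0.03$,

$$
\big|\sqrt{H^-(\theta)}/\sigma-(1+\theta)\big|\le0.03,\qquad
\big|\sqrt{H^+(\theta)}/\sigma-(1-\theta)\big|\le0.03 .
$$

Both functions are continuous. They are also convex, since $H$ is affine in $\theta$. They agree at some $|\theta_0|\le0.03$, where their value is at least $0.94\sigma^2$. Moreover, $H^-(-1/2)$ and $H^+(1/2)$ are at most $0.29\sigma^2$.

Set $h=1/(\sigma\sqrt p)\le M^{-7}$. Convexity gives

$$
H^-(\theta_0+h)\ge H^-(\theta_0)+h\sigma^2,\qquad H^+(\theta_0+h)\le H^+(\theta_0),
$$

and the same inequalities hold at $\theta_0-h$ with $H^-$ and $H^+$ exchanged. Under either of $\pi_{\theta_0\pm h}$, a threshold on the wrong side of $2M+4$ therefore has $\Delta\ge\sigma/\sqrt p$.

**Step 2: The two distributions are hard to distinguish.** Both marginal densities of $X$ are at least $\phi/2$. Their chi-squared divergence is thus at most

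$$
Ch^2\sum_j\omega_j^2e^{M_j^2}\le\frac{C}{Mp}.
$$

The total variation distance between the two laws of the sample is at most $1/2$. For any rule, one of the two distributions consequently satisfies

$$
\mathbb E\Delta(\hat m)\ge\frac{\sigma}{4\sqrt p}. \tag{9}
$$

We work under this distribution from now on.

**Step 3: Reuse of the sample.** Let $\nu(x)=\mathbb E[\mu\mid X=x]$ and $\hat H(m)=P_p(2\nu m-m^2)$. Conditioning on the data shows that

$$
\mathbb EL_p(\hat m)-\min\bar r_\pi=\mathbb E\big[\Delta(\hat m)-(\hat H-H)(\hat m)\big]. \tag{10}
$$

Define

$$
\xi=\sigma^{-1}\sup_t|(P_p-P)(\nu\eta_t)|+\sup_{t\le3M}\frac{|(P_p-P)\eta_t^2|}{\sqrt{A(t)}} .
$$

We claim that $(\mathbb E\xi^2)^{1/2}\le CM^3/\sqrt p$.

For the first term, the product of $\nu^2$ and the marginal density is at most $CM\sigma^2\sum_j\phi(x-2M_j)$. Since $\eta_t=\int_t^\infty s_u\,du$, Minkowski's inequality bounds the $L^2$ norm of the supremum by

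$$
p^{-1/2}\int_0^\infty\|\nu s_u\|\,du\le CM^{3/2}\sigma p^{-1/2}.
$$

For the second term, the ratio bounds of Section A.1 give $\mathbb E\eta_t^4\le CM^2A$ and $|A'|\le CMA$ on $[0,3M]$. Thus $\eta_t^2/\sqrt A$ and its derivative in $t$ have $L^2$ norms at most $CM^2$. Bounding the supremum by the value at zero plus the integral of the absolute derivative proves the claim.

By the definition of $\xi$,

$$
(\hat H-H)(m)\le2a(\sigma+\|m\|)\xi+A(3M)\mathbb 1(t>3M),
$$

and $A(3M)\le Ce^{-9M^2/2}+C\varepsilon e^{-(2M-4)^2/2}=o(\sigma^2)$. Also, $H\le4\sigma\|m\|-\|m\|^2$, which implies $\|m\|^2\le2\Delta(m)+16\sigma^2$. There are two cases.

- If $\Delta(m)\le\sigma^2/2$, the bound $H\le\sigma^2f_\theta^2$ forces $t\le2M+20$. Then $a\le5\sigma/\sqrt{A_0(2M+20)}\le e^{-M}$, so $\hat H-H\le Ce^{-M}\sigma\xi$.
- If $\Delta(m)>\sigma^2/2$, then $\hat H-H\le C\sqrt\Delta\,\xi+\Delta/4\le\Delta/2+C\xi^2$.

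Combining these bounds with (9) and (10), the regret is at least

$$
\frac{\sigma}{8\sqrt p}-\frac{CM^3e^{-M}\sigma}{\sqrt p}-\frac{CM^6}{p}\ge\frac{\sigma}{10\sqrt p}.\qquad\square
$$

### A.5. Lemma 2

In Lemmas 2 and 3, $T\ge2$ is arbitrary and $m_0=\eta_{t_0}$ minimizes the lasso risk over $[0,T]$. From here on, $\Lambda$ denotes a factor of the form $CT^C$, which may change between occurrences.

**LEMMA 2.** *For every $\pi$ with a finite second moment and every $t\le T$,*

$$
\|\eta_t-m_0\|^2\le CT^2\{\bar r_\pi(\eta_t)-\bar r_\pi(m_0)\}.
$$

**Proof.** Let $g$ be the density of $|X|$, and let $\chi=g/S$ be its hazard rate. Stein's identity gives $\bar r_\pi(\eta_t)=\mathbb E\min(X^2,t^2)+2S(t)-1$. Its derivative is $2S(t)(t-\chi(t))$.

The function $g/\phi=2\mathbb E[e^{-\mu^2/2}\cosh(\mu\,\cdot)]$ is log-convex and nondecreasing. With $\omega=-g'(t)/g(t)\le t$, we therefore have

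$$
g(t+v)\ge g(t)e^{-\omega v-v^2/2}\qquad(v\ge0).
$$

Integrating gives $\chi\le t+2$. Since $\chi'=\chi(\chi-\omega)$, it also gives

$$
1\ge\mathbb Ee^J,\qquad J=\frac{\chi'\,\mathsf E-\mathsf E^2/2}{\chi^2},
$$

where $\mathsf E$ is standard exponential. If $\chi'\ge1/2$, then $J_+\ge(\mathsf E-\mathsf E^2)_+/(2\chi^2)$. The inequality $e^J\ge1+J+J_+^2/2$ then yields $1-\chi'\ge c/\chi^2$. In all cases, $(t-\chi)'\ge cT^{-2}$ on $[0,T]$.

By optimality of $t_0$, the excess risk is at least $cT^{-2}\int_I2S(u)|u-t_0|\,du$, where $I$ is the interval between $t$ and $t_0$. Since $S$ decreases, this integral is at least

$$
\int_I2S(u)(u-\min I)\,du=\|\eta_t-m_0\|^2.\qquad\square
$$

### A.6. Lemma 3

We first record a bound for large thresholds. If $m=a\eta_t$ with $t\ge T$, then pointwise

$$
(m-\mu)^2-(\eta_T-\mu)^2\ge\tfrac12(\eta_T-m)^2-2(|Z|-T)_+^2. \tag{11}
$$

Indeed, the left side equals $d^2+2d(T-Z\operatorname{sgn}X)$, where $d=|\eta_T-m|$.

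**LEMMA 3.** *For every $\pi\in Q_\varepsilon$ and every $m=a\eta_t$ with $t\le T$,*

$$
\|m-m_0\|^2\le\Lambda\{\Delta(m)+\varepsilon^{4/3}+e^{-T^2/2}\}.
$$

**Proof.** Write $\Delta=\Delta(m)$. We always have $\|m-m_0\|^2\le2\bar r_\pi(m)+2\bar r_\pi(m_0)\le2\Delta+4$, so assume $\varepsilon\le1/2$. Suppose for now that $0<a<1$.

*Step 1: Approximate first-order conditions.* For $0<\alpha\le1$ and $\gamma\ge0$, the rule $\alpha\eta_t-\gamma s_t$ has risk at least that of the elastic net $\alpha\eta_{t+\gamma/\alpha}$. To see this, note that their difference $w$ is odd, satisfies $xw(x)\le0$, and is supported where the elastic net vanishes. Such a function has $\mu\,\mathbb Ew(\mu+Z)\le0$.

We may therefore compare $m$ with $m-\theta s_t$ and with $m+\theta(\eta_t-\kappa_ts_t)$. Expanding the squares gives

$$
-2V\le\Delta/\theta+\theta S\quad(\theta>0),\qquad
2U\le\Delta/\theta+\theta(A+4S)\quad(0<\theta\le1-a). \tag{12}
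$$

*Step 2: Applying Lemma 1.* Put $y=Y_*$. The definition of $Y_\mu$, together with (2) and $A_0\le S_0$, gives

$$
S\le S_0+y,\qquad A\le S_0+\frac{y}{1-a},\qquad|W|\le aS_0+y,\qquad
-V\ge\frac{aS_0}{2(T+2)}-(1+T)y .
$$

The first inequality in (12), with $\theta=a/(2T+4)$, yields

$$
aS_0\le\Lambda(y+\Delta/a).
$$

It follows that $a(1-a)(A+4S)\le\Lambda(y+\Delta/a)$.

By (3), $y\le\Lambda U_++C\varepsilon e^{-t^2/8}$. Use the second inequality in (12) with $\theta=a(1-a)/\Lambda'$. Take $\Lambda'=CT^C$ large enough that the resulting coefficient of $y$ on the right is at most $1/2$. Then

$$
y\le\frac{\Lambda\Delta}{a(1-a)}+C\varepsilon e^{-t^2/8}.
$$

Combining the last two displays, and using $ae^{-t^2/8}\le\Lambda(a^2S_0)^{1/4}$, we get

$$
a^2S_0+ay\le\frac{\Lambda\Delta}{1-a}+\Lambda\varepsilon(a^2S_0)^{1/4}.
$$

Young's inequality now gives

$$
(1-a)(a^2S_0+ay)\le\Lambda(\Delta+\varepsilon^{4/3}). \tag{13}
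$$

*Step 3: A nearby lasso.* Let $D=\Delta+\varepsilon^{4/3}+e^{-T^2/2}$. If $a\ge1/2$, then (13) bounds both

$$
\|m-\eta_t\|^2=(1-a)^2A\quad\text{and}\quad\bar r_\pi(\eta_t)-\bar r_\pi(m)=(1-a)^2A-2(1-a)W
$$

by $\Lambda D$. If $a<1/2$, it bounds both

$$
\|m\|^2=a^2A\quad\text{and}\quad\bar r_\pi(0)-\bar r_\pi(m)=a^2A+2aW
$$

by $\Lambda D$. These conclusions are trivial at $a=1$ and $a=0$, respectively. In the second case, applying (11) to the zero estimator gives $\|\eta_T\|^2+\Delta(\eta_T)\le\Lambda D$.

Thus some $u\in\{t,T\}$ satisfies $\|m-\eta_u\|^2+\Delta(\eta_u)\le\Lambda D$. Lemma 2 completes the proof. □

### A.7. Proof of Theorem 3

Fix the means, and let $\pi$ be their empirical distribution, so that $\mathbb EL_p(m)=\bar r_\pi(m)$. Now $T=4\sqrt{\log p}$ and $e^{-T^2/2}=p^{-8}$. The kernel satisfies

$$
|K(u)|+|K'(u)|\le\Lambda e^{-T^4u^2/2}.
$$

Comparing $\hat r_p(\hat m)$ with $\hat r_p(1,0)$ gives $P_p(X-\hat m)^2\le\Lambda$. Hence

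$$
L_p(\hat m)\le2P_pZ^2+\Lambda. \tag{14}
$$

In particular, we may assume that $p$ is large.

**Step 1: Bias.** The Fourier transform of $K$ at $\omega$ is $\Pr(|\omega+T^2Z|\le2T^3)$. By Fourier inversion, $|\int K-1|$ and $\|K*\phi-\phi\|_\infty$ are at most $2e^{-T^2}$. Since $m'=a-a\mathbb 1_{[-t,t]}$, Stein's identity gives $|\mathbb E\hat r_p(m)-\bar r_\pi(m)|\le C/p$ for $t\le T$.

**Step 2: Fluctuations at one point.** Let $v=m-m_0$, which is 1-Lipschitz. Write $v(X_i)=\bar v_i+w_i$, where $\bar v_i=\mathbb Ev(X_i)$ and $|w_i|\le|Z_i|+1$. Then $L_p(m)-L_p(m_0)$ is the average of

$$
\bar v_i^2+2\bar v_i(w_i+\zeta_i)+w_i(w_i+2\zeta_i),\qquad\zeta_i=m_0(X_i)-\mu_i .
$$

The difference $\hat r_p(m)-\hat r_p(m_0)$ has the same form, with $\zeta_i=m_0(X_i)-X_i$ and the extra term $2(v'*K)(X_i)$. In both cases, $|\zeta_i|\le|Z_i|+T$.

Multiply each random term by $\mathbb 1(|Z_i|\le T)$. This changes nothing on the event $\mathcal E=\{\max_i|Z_i|\le T\}$, whose complement has probability at most $2p^{-7}$. It changes the mean of the average by at most $\Lambda(1+\|v\|)p^{-8}$.

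The truncated term $2\bar v_i(w_i+\zeta_i)$ is bounded by $\Lambda|\bar v_i|$. The other truncated terms are bounded by $\Lambda$ and have second moments at most $\Lambda\{\mathbb Ev(X_i)^2+1/p\}$. For the kernel term, this follows from $v'*K=v*K'$, Cauchy–Schwarz, and two bounds:

- For $|u|\le1/T$, comparison of normal densities gives $\mathbb E[v(X_i-u)^2;|Z_i|\le T]\le C\,\mathbb Ev(X_i)^2$.
- For $|u|>1/T$, we use $\mathbb Ev(X_i-u)^2\le2\mathbb Ev(X_i)^2+2u^2$ and $\int_{|u|>1/T}u^2|K'(u)|\,du\le\Lambda/p$.

Hoeffding's and Bernstein's inequalities now give, for $F=L_p$ and $F=\hat r_p$,

$$
|F(m)-F(m_0)-\bar r_\pi(m)+\bar r_\pi(m_0)|\le\Lambda\Big(\frac{\|m-m_0\|}{\sqrt p}+\frac1p\Big). \tag{15}
$$

This holds on $\mathcal E$, apart from an event of probability $p^{-C_1}$. The constant $C_1$ can be made as large as needed by enlarging $\Lambda$.

**Step 3: Uniformity.** Put $N=1+\max_i|\mu_i|$ and

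$$
\Theta=\{(a,t)\in[0,1]\times[0,T]:(1-a)N\le p\}.
$$

On $\mathcal E$, both criteria exceed $p/2$ on the rest of $[0,1]\times[0,T]$, while both are at most $\Lambda$ at $(1,0)$. Their minimizers therefore lie in $\Theta$.

On $\mathcal E$, both sides of (15) are $p^C$-Lipschitz on $\Theta$ in the coordinates $((1-a)N,t)$. A union bound over a grid of $p^C$ points gives an event $\mathcal E'\subset\mathcal E$, of probability at least $1-p^{-4}$, on which (15) holds throughout $\Theta$.

**Step 4: Regret.** Set $\rho=\varepsilon^{4/3}+1/p$. Theorem 1 and (11) give $\Delta(m_0)\le C\rho$. By Lemma 3, the right side of (15) is at most $\Lambda\sqrt{(\Delta(m)+\rho)/p}$. On $\mathcal E'$, a minimizer $m$ of either criterion therefore satisfies

$$
\Delta(m)\le C\rho+\Lambda\sqrt{(\Delta(m)+\rho)/p},
$$

and so $\Delta(m)\le\Lambda\rho$.

Let $\tilde m$ minimize $L_p$ over $[0,1]\times[0,T]$. By (11), on $\mathcal E$ it also minimizes $L_p$ over all elastic nets. Applying (15) to both criteria, at both $\hat m$ and $\tilde m$, gives

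$$
L_p(\hat m)-L_p(\tilde m)\le\hat r_p(\hat m)-\hat r_p(\tilde m)+\Lambda\sqrt{\rho/p}\le\Lambda\Big(\frac{\varepsilon^{2/3}}{\sqrt p}+\frac1p\Big).
$$

By (14) and Cauchy–Schwarz, the complement of $\mathcal E'$ contributes at most $\Lambda p^{-2}$ to the expectation. For random means, condition on them and apply Jensen's inequality to the $2/3$ power of the fraction that is nonzero. □

For the lasso bound quoted in Section 4, fix $a=1$, measure excess risk from $m_0$, and use Lemma 2 in place of Lemma 3. Step 4 then holds with $\rho=1/p$.

### A.8. Proof of Corollary 2

The distributions in Section A.4 have $\mathbb E\mu^4\le\varepsilon(M+4)^4$. This is at most $v_0$ for a sufficiently small fixed $\varepsilon$, which proves the lower bound.

Ordinary *Sure* differs from $L_p(a,t)$ by a term free of $(a,t)$, plus $2aP_p(s_t^2-Z\eta_t)$. The last expression has mean zero by Stein's identity. The loss regret of *Sure* is therefore at most

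$$
4\sup_t|(P_p-P)s_t^2|+4\sup_t|(P_p-P)Z\eta_t| .
$$

The first supremum has expectation at most $C/\sqrt p$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Since $\eta_t=\int_t^\infty s_u\,du$, the second has expectation at most

$$
p^{-1/2}\int_0^\infty\big(\mathbb E[Z^2;|X|>u]\big)^{1/2}du .
$$

The integrand is at most $\min\{1,C(1+v_0)^{1/2}u^{-2}\}$, so the integral is bounded uniformly over $Q$. □
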